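\documentclass{amsart}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amsfonts, amssymb, tikz-cd}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}

\title{Retracts of Layer Points without Interleavings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
Let $X$ be a sample of a finite metric space $Y$. Adamyk \cite{Adamyk} proved that if the distances occurring in $X$ are spaced widely enough, then the layer points of a truncated Vietoris-Rips clustering of $X$ form a retract of the layer points of a Lesnick clustering of $Y$. We give a short, direct proof, which regards layer points as sets and defines both maps by passing to a smallest enclosing cluster. The same argument works under a weaker spacing condition, whose strict inequalities cannot be relaxed.

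\section{Introduction}

A hierarchical clustering groups the points of a data set at every scale, in such a way that groups can only appear, grow or merge as the scale increases. Its layer points are the pairs $(s,S)$ in which $S$ is a cluster and $s$ is the first scale at which $S$ occurs. The layer points of a hierarchical clustering $H$ form a poset, $\Lambda(H)$, and it is natural to ask how much of this poset can be seen from a sample of the data.

Adamyk \cite[Theorem 25]{Adamyk} gave an answer for the clustering $L_kY$ of a finite metric space $Y$ by the components of its Lesnick complexes. A sample $X\subseteq Y$ is clustered by $L_0X[c]$, which consists of the components of its Vietoris-Rips complexes from scale $c$ onward. The quality of the sample is measured by two numbers: each point of $Y$ is within $h(Y,X)$ of $X$, and each point of $X$ has $k$ neighbours in $Y$ within $N_k(X,Y)$. The theorem, restated below as Theorem~\ref{theorem:main}, says that $\Lambda(L_0X[c])$ is a retract of $\Lambda(L_kY)$ when these numbers and $c$ are small compared with the gaps between the distances occurring in $X$.

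The proof in \cite{Adamyk}, which is the only one we know of, has four steps. The two clusterings are interleaved (Lemma 23 there), and the interleaving is transferred to layer points up to homotopy (Theorem 15). The transfer can lower the scale, so this loss is bounded by means of branch points (Lemma 26). Finally, a case analysis shows that the composite map returns each layer point to its original scale. Jardine \cite[Theorem 8, Lemmas 12--14, Corollary 15]{LayersStab} has a closely related result in which $X$ and $Y$ carry the same density parameter. His proof has the same outline, with a cardinality argument bounding the loss of scale, and builds on his work on branch points \cite{Branches}.

We dispense with these steps by using maps that do not refer to the scale. The poset $\Lambda(H)$ is the set of clusters ordered by inclusion. If $\theta:Y\to X$ is a nearest point map, we put
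\begin{align*}
f(S)&=\text{the smallest cluster of $L_kY$ containing $S$},\\
r(T)&=\text{the smallest cluster of $L_0X[c]$ containing $\theta(T)$}.
\end{align*}
Both maps preserve inclusions by their definition. To see that $rf(S)=S$, it is enough to find a single cluster of $L_kY$ lying between $S$ and $\theta^{-1}(S)$, and one use of the triangle inequality does this. We never need to know when that cluster first appears.

The ingredients are not new. Treating a hierarchy as a nested family of sets is classical, and the fact that each cluster has a layer point with the same underlying set is in \cite[Lemma 5]{LayersStab} and \cite[Section 2.1]{Adamyk}. Smallest enclosing clusters occur in Hartigan's definition of consistency \cite{Hartigan} and, as the least common ancestor mapping, in phylogenetics \cite{Goodman}. The estimate for $\theta$ is the usual one from stability arguments; see \cite{CM}, \cite[Theorem 1]{DHT} and \cite[Lemma 23]{Adamyk}. Our contribution is the observation that these suffice for the retract.

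Sections~\ref{sec:layers} and~\ref{sec:retracts} contain the complete proof, which relies on no outside results. Section~\ref{sec:variants} is supplementary. It weakens the gap condition, and it shows that viewing layer points as sets also gives a quick proof of the statements in \cite{Adamyk} about the particular maps used there.

\section{Layer Points}\label{sec:layers}

\subsection{Lesnick Clusterings}
Throughout, $X\subseteq Y$ are nonempty finite metric spaces, $c\geq 0$ is a real number, and $k$ is an integer with $0\leq k<|Y|$. (The bound on $k$ is implicit in the hypotheses of Theorem~\ref{theorem:main}, which make $N_k(X,Y)$ finite.)

For $s\geq0$, the Vietoris-Rips complex $V_s(Z)$ of a finite metric space $Z$ has as simplices the nonempty subsets of diameter at most $s$. The Lesnick complex $L_{s,k}(Z)$ is its full subcomplex on the points that have at least $k$ other points of $Z$ within distance $s$. We identify a path component with its set of vertices.

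\begin{defn}
For $s\in\RR$, let
\[
L_kY(s)=\begin{cases}\pi_0L_{s,k}(Y)&s\geq0\\ \emptyset&s<0,\end{cases}
\qquad
L_0X[c](s)=\begin{cases}\pi_0V_s(X)&s\geq c\\ \emptyset&s<c.\end{cases}
\]
\end{defn}

Let $H$ be either of these hierarchical clusterings. A cluster of $H$ is a member of some $H(s)$. For $s\leq t$, each member of $H(s)$ lies in a member of $H(t)$, and the members of $H(t)$ are disjoint. Hence
\begin{equation}\label{eq:nested}
\text{if $S\in H(s)$ meets $T\in H(t)$ and $s\leq t$, then $S\subseteq T$.}
\end{equation}

\subsection{Layer Points as Sets}

\begin{defn}
A layer point of $H$ is a pair $(s,S)$ such that $S\in H(s)$ and $S\notin H(t)$ for all $t<s$. The set $\Lambda(H)$ of layer points is ordered by putting $(s,S)\leq(t,T)$ when $s\leq t$ and $S\subseteq T$.
\end{defn}

This is the single parameter case of \cite[Definition 7]{Adamyk}. The notion goes back to the layers of \cite{Layers}.

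\begin{lem}\label{lem:sets}
The map $(s,S)\mapsto S$ is an isomorphism from $\Lambda(H)$ to the set of clusters of $H$, ordered by inclusion.
\end{lem}
\begin{proof}
The ray $[0,\infty)$ is a finite union of intervals $[a,a')$ on which $H$ is constant. So each cluster $S$ occurs at a first scale $b(S)$, and the layer points are the pairs $(b(S),S)$. If $S\subsetneq T$, then $b(S)<b(T)$, since otherwise \eqref{eq:nested} would give $T\subseteq S$. Thus the two orders agree.
\end{proof}

From now on, we regard the elements of $\Lambda(H)$ as clusters. By \eqref{eq:nested}, the clusters of $L_kY$ containing a given nonempty set $A\subseteq Y$ form a finite chain. This chain includes $Y$, because $k<|Y|$, so it has a smallest member, $\langle A\rangle_Y$. Likewise, a nonempty set $A\subseteq X$ lies in a smallest cluster $\langle A\rangle_X$ of $L_0X[c]$.

\section{Retracts of Lesnick Clusterings}\label{sec:retracts}

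Write
\[
h=h(Y,X)=\max_{y\in Y}\ \min_{x\in X}\ d(y,x),\qquad
N=N_k(X,Y)=\max_{x\in X}\ \min_{\substack{A\subseteq Y\\ |A|=k+1}}\ \max_{y\in A}\ d(x,y).
\]
If $t\geq N$, then each point of $X$ has at least $k$ other points of $Y$ within distance $t$, so $V_t(X)\subseteq L_{t,k}(Y)$. Let $0=s_0<s_1<\cdots$ be the phase change numbers of $X$, that is, the values of $d$ on $X\times X$. Let $M$ be any index for which $V_{s_M}(X)$ is connected.

\begin{theorem}[Adamyk]\label{theorem:main}
Let $c,\epsilon,\delta\geq0$ satisfy $\delta\geq 2h$ and $N-\epsilon\leq c\leq\delta$, and assume that
\[ c+\epsilon+\delta<s_{i+1}-s_i\qquad\text{for all } 0\leq i<M. \]
Then the poset $\Lambda(L_0X[c])$ is a retract of $\Lambda(L_kY)$.
\end{theorem}

Let $\theta:Y\to X$ send each point to a nearest point of $X$. Then $\theta$ fixes $X$ pointwise, and the triangle inequality gives
\begin{equation}\label{eq:theta}
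d\big(\theta(y),\theta(y')\big)\leq d(y,y')+2h.
\end{equation}
Define order preserving maps
\[
\Lambda(L_0X[c])\xrightarrow{\ f\ }\Lambda(L_kY)\xrightarrow{\ r\ }\Lambda(L_0X[c]),
\qquad f(S)=\langle S\rangle_Y,\quad r(T)=\langle\theta(T)\rangle_X.
\]
We will show that $rf$ is the identity. It fixes the cluster $X$, since $rf(X)\supseteq\theta(X)=X$. The other clusters are handled by the following lemma, in which $d(S,X\setminus S)$ is the least distance from a point of $S$ to a point of $X\setminus S$.

\begin{lem}\label{lem:trap}
Let $S\neq X$ be a cluster of $L_0X[c]$. If there is some $t\geq N$ such that $V_t(S)$ is connected and $t+2h<d(S,X\setminus S)$, then $rf(S)=S$.
\end{lem}
\begin{proof}
As $t\geq N$, the connected complex $V_t(S)$ lies in one component $T$ of $L_{t,k}(Y)$. By \eqref{eq:theta}, no edge of $L_{t,k}(Y)$ joins a point of $\theta^{-1}(S)$ to a point of $\theta^{-1}(X\setminus S)$. Since $T$ meets $\theta^{-1}(S)$, it follows that
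\[ S\subseteq f(S)\subseteq T\subseteq\theta^{-1}(S). \]
Applying $\theta$ gives $\theta(f(S))=S$, so $rf(S)=\langle S\rangle_X=S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Let $S\neq X$ be a cluster of $L_0X[c]$, say a component of $V_s(X)$. Since $V_{s_M}(X)$ is connected, $d(S,X\setminus S)=s_{i+1}$ for some $0\leq i<M$. Then $s<s_{i+1}$, so all edges of $V_s(X)$ have length at most $s_i$, and $V_{s_i}(S)$ is connected. Now Lemma~\ref{lem:trap} applies with $t=s_i+c+\epsilon$, because
\[ t\geq c+\epsilon\geq N\qquad\text{and}\qquad t+2h\leq s_i+c+\epsilon+\delta<s_{i+1}.\qedhere \]
\end{proof}

\section{Variants of Layer Stability}\label{sec:variants}

\subsection{A Weaker Gap Condition}
The proof above did not use the hypothesis $c\leq\delta$. Moreover, taking $t=\max\{s_i,N\}$ in its last step removes $\epsilon$ and $\delta$ and leaves $c$ unrestricted.

\begin{cor}\label{cor:weaker}
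If $\max\{s_i,N\}+2h<s_{i+1}$ for all $0\leq i<M$, then $\Lambda(L_0X[c])$ is a retract of $\Lambda(L_kY)$ for every $c\geq0$. \qed
\end{cor}

In other words, the first gap should exceed $N+2h$, but the later gaps need only exceed $2h$. In \cite[Corollary 27]{Adamyk}, which treats $c=0$, all of these gaps are required to exceed $N+2h$. Equality cannot be allowed in either of our two requirements.

\begin{exmp}
Let $k=1$ and $c=0$. Both of the following pairs of subsets of $\RR$ have $h=N=1$.

For $X=\{0,3\}$ and $Y=\{0,1,2,3\}$, we have $s_1=N+2h$. There is no retract, since $L_0X[0]$ has three clusters and $L_1Y$ has one.

For $X=\{0,4,a\}$ and $Y=\{-1,0,4,5,a-1,a\}$ with $a\geq10$, we have $s_1=4$ and $s_2=a-4$, and we may take $M=2$. Corollary~\ref{cor:weaker} applies when $a>10$, whereas Theorem~\ref{theorem:main} needs $a>11$. When $a=10$, the second gap equals $2h$. There is then no retract, since $L_0X[0]$ has five clusters and $L_1Y$ has four.
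\end{exmp}

\subsection{The Shifted Maps}
Let $c,\epsilon,\delta\geq0$ satisfy $\delta\geq2h$ and $N-\epsilon\leq c\leq\delta$. Write $b_X$ and $b_Y$ for the first scale of a cluster in $L_0X[c]$ and in $L_kY$. Under Lemma~\ref{lem:sets}, the maps used in \cite{Adamyk} become
\begin{align*}
i_\epsilon(S)&=\text{the member of $L_kY(b_X(S)+\epsilon)$ containing $S$},\\
\theta_\delta(T)&=\text{the member of $L_0X[c](b_Y(T)+\delta)$ containing $\theta(T)$},
\end{align*}
together with the shift $\sigma=(id_Y)_{\epsilon+\delta}$, which in either clustering sends $S$ to the cluster containing it at scale $b(S)+\epsilon+\delta$. The first map exists because $b_X(S)+\epsilon\geq c+\epsilon\geq N$. The second exists by \eqref{eq:theta} and because $\delta\geq\max\{2h,c\}$. Since $b_X$ and $b_Y$ preserve order, \eqref{eq:nested} shows that all of these maps do.

\begin{prop}
For all $S\in\Lambda(L_0X[c])$ and $T\in\Lambda(L_kY)$,
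\[ S\subseteq\theta_\delta i_\epsilon(S)\subseteq\sigma(S)\qquad\text{and}\qquad i_\epsilon\theta_\delta(T)\subseteq\sigma(T). \]
As comparable poset maps are homotopic, the diagram
\[\begin{tikzcd}[column sep=large]
\Lambda(L_0X[c])\ar[d,"i_\epsilon",swap]\ar[r,"\sigma"]&\Lambda(L_0X[c])\ar[d,"i_\epsilon"]\\
\Lambda(L_kY)\ar[r,"\sigma",swap]\ar[ur,"\theta_\delta"]&\Lambda(L_kY)
\end{tikzcd}\]
therefore commutes up to homotopy. If the gap condition of Theorem~\ref{theorem:main} holds, or if $b_X(S')-b_X(S)>\epsilon+\delta$ for all clusters $S\subsetneq S'$ of $L_0X[c]$, then $\theta_\delta i_\epsilon=\sigma=id$ on $\Lambda(L_0X[c])$.
\end{prop}
\begin{proof}
The cluster $\theta_\delta i_\epsilon(S)$ contains $\theta(S)=S$ and occurs at a scale at most $b_X(S)+\epsilon+\delta$. By \eqref{eq:nested}, it lies in $\sigma(S)$.

Next, take $y\in T$ and put $u=b_Y(T)+\epsilon+\delta$. The cluster $i_\epsilon\theta_\delta(T)$ contains $\theta(y)$ and occurs at a scale at most $u$. So $y$ and $\theta(y)$ are vertices of $L_{u,k}(Y)$ at distance at most $h\leq u$. Hence $\theta(y)\in\sigma(T)$, and \eqref{eq:nested} gives $i_\epsilon\theta_\delta(T)\subseteq\sigma(T)$.

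For the last claim, it suffices to show that $\sigma(S)=S$ for $S\neq X$. The second condition forces this, because $b_X(\sigma(S))\leq b_X(S)+\epsilon+\delta$. Under the first, take $i$ as in the proof of Theorem~\ref{theorem:main}. Then $S$ is a component of $V_{s_i+c}(X)$, so
\[ b_X(S)+\epsilon+\delta\leq s_i+c+\epsilon+\delta<d(S,X\setminus S), \]
and again $\sigma(S)=S$.
\end{proof}

Taking $c=0$, $\epsilon=N$ and $\delta=2h$ recovers the diagram of \cite[Corollary 27]{Adamyk}.

\end{document}
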